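# Moderate deviations for all roots of a redescending estimating equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when every root of a redescending estimating equation satisfies the Gaussian moderate deviation principle. The model is linear regression in fixed dimension, with sub–Gaussian regressors $z$ in general position, independent errors $U$, a smooth score $\psi(u)\sim u^{\alpha-1}$, and a population equation with a single, nondegenerate root.

If $0\le\alpha<1$ and $E[|U|^{1-\alpha}]<\infty$, a tail condition on $|z|^\alpha|U|^{1-\alpha}$ is necessary and sufficient at each monotone scale. For the likelihood equation of the density proportional to $\exp(-\alpha^{-1}(1+u^2)^{\alpha/2})$, $0<\alpha<1$, this condition holds at all scales if and only if $\alpha\ge1/2$ in the location model, and if and only if $\alpha\ge2-\sqrt2$ with centered Gaussian regressors.

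If $\alpha<0$, the regressors are centered Gaussian of dimension $d\ge2$ and the errors have all moments, then the root is unique with probability tending to one if and only if $\alpha>-1/d$. In that case the principle holds for all roots exactly at the speeds $o(\log n)$.

**Key Words:** M–estimators, moderate deviations, multiple roots, redescending scores.

**AMS subject classification:** 60F10, 62F12, 62J05.

## 1 Introduction

We study how far the hypotheses of uniqueness and monotonicity can be removed from moderate deviation theorems for M–estimators. Call a sequence of positive numbers $\{a_n\}$ a *scale* if $a_n\nearrow\infty$ and $n^{-1/2}a_n\searrow0$. Arcones (2002) showed that many M–estimators have Gaussian tails at distance $a_nn^{-1/2}$ from the parameter. The basic requirement there on the influence function $\phi$ is

$$E[|\phi(X)|^2]<\infty\quad\text{and}\quad\lim_{n\to\infty}a_n^{-2}\log(n\Pr\{|\phi(X)|\ge n^{1/2}a_n\})=-\infty.\tag{1.1}$$

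Each theorem in that paper also has a global hypothesis, which keeps the estimator from being far away. It is one of the following:

- the criterion is convex (Theorems 2.1–2.3);
- the score is monotone (Theorem 2.7);
- there is almost surely only one local optimum (Theorems 2.5, 2.6 and 2.9);
- the estimator is assumed to be consistent at a superexponential rate (Theorems 2.4 and 2.8).

One would like to assume instead only that the *population* equation has a single root. We find exactly when this is enough for a class of redescending scores.

Let $Y_i=z_i'\theta_0+U_i$, $1\le i\le n$, where the $(z_i,U_i)$ are i.i.d. copies of $(z,U)$, and $z\in\mathbb R^d$ is independent of $U$. The location model is the case $d=1$, $z=1$. Given a score $\psi$, put $\rho(u)=\int_0^u\psi(s)\,ds$ and $G_n(\theta)=\sum_{i=1}^n\rho(Y_i-z_i'\theta)$. A *root* is a solution $\theta\in\mathbb R^d$ of

$$\sum_{i=1}^nz_i\psi(Y_i-z_i'\theta)=0.\tag{1.2}$$

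The following conditions are assumed throughout.

**(A1)** $\psi$ is odd, is positive on $(0,\infty)$, and has a bounded continuous derivative. For some $\alpha<1$, $u^{1-\alpha}\psi(u)\to1$ as $u\to\infty$.

**(A2)** $tE[\psi(t-U)]>0$ for each $t\ne0$, $E[\psi'(U)]>0$, and $\Pr\{U\neq0\}>0$.

**(A3)** $E[\exp(\lambda|z|^2)]<\infty$ for some $\lambda>0$, and $\Pr\{z'v=0\}=0$ for each $v\ne0$.

Under these conditions $\theta_0$ is the only root of the population equation. Condition (A2) holds if $U$ has a symmetric unimodal density. Indeed, such a law is a mixture of uniform laws on intervals $[-a,a]$, for which the two expectations are $(\rho(t+a)-\rho(t-a))/(2a)$ and $\psi(a)/a$.

We say that $\hat\theta_n$ *satisfies the MDP* at the scale $\{a_n\}$ if $a_n^{-1}n^{1/2}(\hat\theta_n-\theta_0)$ satisfies the large deviation principle with speed $a_n^2$ and rate function

$$t\mapsto\frac{(E[\psi'(U)])^2}{2E[\psi^2(U)]}\,t'E[zz']t.$$

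With $V=E[\psi'(U)]E[zz']$, the linearization proved in Arcones (2002) takes the following form: for each $\tau>0$,

$$\lim_{n\to\infty}a_n^{-2}\log\Pr\Big\{\Big|n^{1/2}(\hat\theta_n-\theta_0)-n^{-1/2}\sum_{i=1}^nV^{-1}z_i\psi(U_i)\Big|\ge\tau a_n\Big\}=-\infty.\tag{1.3}$$

The influence function has exponential moments, so (1.1) holds at every scale. A second tail condition is nevertheless needed. If $0\le\alpha<1$ and $E[|U|^{1-\alpha}]<\infty$, we prove that all roots satisfy the MDP if and only if

$$\lim_{n\to\infty}a_n^{-2}\log(n\Pr\{|z|^\alpha|U|^{1-\alpha}>n\})=-\infty.\tag{1.4}$$

For $\alpha<0$ a different obstruction appears, caused by nearly dependent regressors. With centered Gaussian regressors and $d\ge2$, it rules out every scale that is not $o((\log n)^{1/2})$, even for bounded errors.

Our lower bounds concern the worst root or local minimizer, and we do not claim that they apply to the global minimizer. In the location model with symmetric errors they do apply to the largest root, which is the estimator in Theorem 2.7 of Arcones (2002).

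The closest earlier result is that of Reeds (1985). He proved that the number of false local maxima of the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$; see also Perlman (1983). The idea that one remote observation creates a local maximum comes from this work. Bai and Fu (1987) showed that the global maximizer in that model is still Bahadur efficient.

For regression, Loh (2017) and Mei, Bai and Montanari (2018) control the stationary points of nonconvex losses inside a ball of fixed radius. Our Lemma 3.2 is a standard result of that kind. The roots that decide our theorems lie outside every such ball. The exponent $\alpha$ also governs breakdown points (Mizera and Müller, 1999). Wang, Díaz and Jiang (2026) count spurious minima determined by $d$ observations in a nonsmooth problem.

Further moderate deviation theorems for estimators are in Gao (2001), Inglot and Kallenberg (2003), Gao and Zhao (2011) and Ermakov (2026). To our knowledge, none of these works gives a necessary and sufficient condition for the MDP of all roots, or the rates for the probability of a second root obtained below.

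Section 2 contains the results and the examples, and Section 3 contains the proofs.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for all large $n$. We put $|t|^0=1$. The probability space is complete, and a sequence of roots means a sequence of measurable selections.

## 2 Moderate deviations for all roots

Define

$$p_n=\Pr\{(1.2)\text{ has more than one root}\},$$

$$q_n=\Pr\{G_n\text{ has a local minimizer }\theta\text{ with }|\theta-\theta_0|>1\}.$$

By Lemma 3.2, the probability that $G_n$ has several local minimizers lies between $q_n-e^{-cn}$ and $p_n$ for large $n$. In particular,

$$q_n\le p_n+e^{-cn}.\tag{2.1}$$

We begin with unbounded losses.

**Theorem 2.1.** *Assume (A1)–(A3), $0\le\alpha<1$ and $E[|U|^{1-\alpha}]<\infty$. For each scale $\{a_n\}$, the following are equivalent:*

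*(i) Condition (1.4) holds.*

*(ii) $a_n^{-2}\log p_n\to-\infty$.*

*(iii) Every sequence of roots satisfies (1.3) and the MDP.*

*(iv) Every sequence of local minimizers of $G_n$ satisfies the MDP.*

*These statements hold at every scale if and only if*

$$E[\exp(\lambda|z|^\alpha|U|^{1-\alpha})]<\infty\quad\text{for some }\lambda>0.\tag{2.2}$$

*Condition (2.2) is also equivalent to $\limsup_{n\to\infty}n^{-1}\log p_n<0$.*

In the location model, (2.2) is Cramér's condition for the *reciprocal* of the score, $1/|\psi(U)|$, on $\{|U|>1\}$. Thus (1.1) restricts the large values of the score, while (1.4) restricts its small values in the tails.

Theorem 2.1 follows from bounds with sharp constants. Let

$$\kappa=\max_u\psi(u),\qquad w(x)=\sup_{v\ne0}\frac{|x'v|^\alpha}{E[|z'v|^\alpha]},\qquad W=\kappa\,w(z)\,|U|^{1-\alpha},$$

and define $W_i$ in the same way from $(z_i,U_i)$. Informally, $W_i$ is the number of ordinary observations against which observation $i$ can create a local minimum.

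**Theorem 2.2.** *Under the assumptions of Theorem 2.1, for each $0<\epsilon<1$ there is a $c>0$ such that, for all large $n$,*

$$q_n\ge(1-\epsilon)\,n\Pr\{W>(1+\epsilon)n\}-e^{-cn}\tag{2.3}$$

*and*

$$p_n\le\Pr\Big\{\sum_{i=1}^n(W_i-E[W])\ge(1-\epsilon)n\Big\}+e^{-cn}.\tag{2.4}$$

**Corollary 2.1.** *Under the assumptions of Theorem 2.1:*

*(i) If $\Pr\{W>t\}$ is regularly varying with index less than $-1$, then $p_n\sim q_n\sim n\Pr\{W>n\}$.*

*(ii) If $\log\Pr\{W>t\}\sim-Kt^\gamma$, where $K>0$ and $0<\gamma<1$, then $\log p_n\sim\log q_n\sim-Kn^\gamma$.*

**Example 2.1.** (Student regression). Let $U$ have the $t$ distribution with $\nu>1$ degrees of freedom. The likelihood equation is (1.2) with $\psi(u)=u/(\nu+u^2)$. Here $\alpha=0$ and $W=|U|/(2\sqrt\nu)$. For every $d$ and every design satisfying (A3),

$$p_n\sim q_n\sim\frac{\Gamma((\nu+1)/2)}{\sqrt\pi\,\nu\,\Gamma(\nu/2)}\,(2n)^{1-\nu}.$$

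All roots satisfy the MDP if and only if $a_n^2=o(\log n)$. The case $\nu=1$ is not covered, but there the right side equals the constant $1/\pi$ of Reeds (1985).

**Example 2.2.** (Location with stretched exponential tails). Let $0<\alpha<1$, and let $U$ have density proportional to $\exp(-\alpha^{-1}(1+u^2)^{\alpha/2})$. The likelihood equation has

$$\psi(u)=u(1+u^2)^{\alpha/2-1},\qquad\kappa=(1-\alpha)^{(1-\alpha)/2}(2-\alpha)^{(\alpha-2)/2}.$$

In the location model, $W=\kappa|U|^{1-\alpha}$. Hence all roots satisfy the MDP at every scale if and only if $\alpha\ge1/2$. For $\alpha<1/2$,

$$\log p_n\sim-\alpha^{-1}(n/\kappa)^{\alpha/(1-\alpha)},$$

and all roots satisfy the MDP if and only if $a_n^2=o(n^{\alpha/(1-\alpha)})$.

The same criterion holds for the single estimator $\sup\{t:\sum_i\psi(t-Y_i)\le0\}$. It is the largest root, so by symmetry it exceeds $\theta_0+1$ with probability at least $q_n/2$. For this family we therefore have the exact range in which monotonicity can be dropped from Theorem 2.7 of Arcones (2002). The smallest root behaves in the same way. This quantifies the doubt raised in that paper about the treatment of the smallest root in Gao (2001).

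**Example 2.3.** (Gaussian regressors). Keep the errors and the score of Example 2.2, and let $z$ be a centered nondegenerate Gaussian vector. Then $w(z)=\chi^\alpha/m_\alpha$, where $\chi^2$ is chi–square with $d$ degrees of freedom and $m_\alpha$ is the absolute moment of order $\alpha$ of the standard normal law. Put

$$\gamma=\frac{2\alpha}{1+(1-\alpha)^2},\qquad s=\frac{\alpha\gamma}2,\qquad\xi_1=\frac{\chi^2}2,\qquad\xi_2=\frac{|U|^\alpha}\alpha.$$

Then $W^\gamma=(\kappa/m_\alpha)^\gamma(2\xi_1)^s(\alpha\xi_2)^{1-s}$. The variables $\xi_1,\xi_2$ are independent, and $\log\Pr\{\xi_j>t\}\sim-t$. Consequently,

$$\log\Pr\{(\xi_1/s)^s(\xi_2/(1-s))^{1-s}>t\}\sim-t,$$

because this event contains $\{\xi_1>st,\ \xi_2>(1-s)t\}$ and is contained in $\{\xi_1+\xi_2>t\}$. Thus $\log\Pr\{W>t\}\sim-Kt^\gamma$, with

$$K=\gamma^{-1}(m_\alpha/\kappa)^\gamma\alpha^{-s}(1-\alpha)^{s-1}.$$

All roots satisfy the MDP at every scale if and only if $\gamma\ge1$, that is,

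$$\alpha\ge2-\sqrt2.$$

Below this value, $\log p_n\sim-Kn^\gamma$, and the exact range is $a_n^2=o(n^\gamma)$. Neither $\gamma$ nor $K$ depends on $d$.

When $\alpha=0$, an exponential moment of $U$ gives the MDP for all roots at every scale. The next theorem shows that this breaks down for every $\alpha<0$, however light the tails of the errors are.

**Theorem 2.3.** *Assume (A1) and (A2) with $\alpha=-\beta<0$. Suppose that $d\ge2$, that $z$ is a centered nondegenerate Gaussian vector, and that $U$ has finite moments of all orders.*

*(i) If $\beta>1/d$, then $q_n\to1$ and $p_n\to1$.*

*(ii) If $\beta=1/d$, then $\liminf_{n\to\infty}p_n\ge\liminf_{n\to\infty}q_n>0$.*

*(iii) If $\beta<1/d$, then $q_n\ge cn^{d-1/\beta}$ for large $n$, and $p_n=n^{d-1/\beta+o(1)}$. If moreover $U$ is bounded, then $p_n\le Cn^{d-1/\beta}$.*

*Consequently, every sequence of roots satisfies the MDP at the scale $\{a_n\}$ if and only if $\beta<1/d$ and $a_n^2=o(\log n)$. The same criterion holds for local minimizers.*

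**Example 2.4.** (Normal errors). Let $U$ be standard normal, let $z$ be as in Theorem 2.3, and take $\psi(u)=u(1+u^2)^{\alpha/2-1}$. The probability of a second root is exponentially small for $0\le\alpha<1$, which includes the Cauchy loss. It is $n^{d+1/\alpha+o(1)}$ for $-1/d<\alpha<0$. It tends to one for $\alpha<-1/d$, which includes the Geman–McClure loss, $\alpha=-2$.

## 3 Proofs.

By equivariance we take $\theta_0=0$. The main tool is the radial derivative

$$D_n(\theta):=\theta'\nabla G_n(\theta)=\sum_{i=1}^nt_i\psi(t_i-U_i),\qquad t_i=z_i'\theta,$$

which vanishes at each root.

Roots always exist, because $G_n$ attains its infimum. To see this, take a minimizing sequence along which every residual converges in $[-\infty,\infty]$. Since affine subspaces are closed, the finite limits are the corresponding residuals of some $\theta$. Since $\rho\le\rho(\infty)$, this $\theta$ is a minimizer.

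The first two lemmas are standard.

**Lemma 3.1.** *Let $\{X_i\}$ be i.i.d., let $T$ be a compact metric space, and let $f(x,t)$ be measurable in $x$ and continuous in $t\in T$. Suppose that $\sup_t|f(X_1,t)|$ has a finite exponential moment. Then, for each $\epsilon>0$, w.o.p.*

$$\sup_{t\in T}\Big|n^{-1}\sum_{i=1}^nf(X_i,t)-E[f(X_1,t)]\Big|\le\epsilon.$$

PROOF. By dominated convergence and compactness, $T$ is covered by finitely many open sets $O$ such that $E[\sup_Of(X_1,\cdot)-\inf_Of(X_1,\cdot)]<\epsilon/2$. Apply the Cramér–Chernoff bound to each of these suprema and infima. □

**Lemma 3.2.** *For each $R>0$, w.o.p. the ball $\{|\theta|\le R\}$ contains exactly one root, and this root is a local minimizer. If a sequence of roots satisfies $a_n^{-2}\log\Pr\{|\hat\theta_n|>R\}\to-\infty$, then it satisfies (1.3) and the MDP.*

PROOF. The expectation of $n^{-1}\nabla^2G_n(\theta)$ is continuous in $\theta$, and at zero it equals the positive definite matrix $V$. The expectation of $n^{-1}D_n(\theta)$ is continuous, and by (A2) and (A3) it is positive for $\theta\ne0$.

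Let $\epsilon>0$ be less than half the smallest eigenvalue of $V$. By Lemma 3.1, there is a $0<\delta<R$ such that w.o.p.

$$\|n^{-1}\nabla^2G_n(\theta)-V\|\le\epsilon\ \text{ for }|\theta|\le\delta,\qquad D_n(\theta)>0\ \text{ for }\delta\le|\theta|\le R.$$

On this event $G_n$ is strictly convex on the smaller ball, and its minimum over that ball is attained at an interior point $\tilde\theta_n$. There is no other root in the larger ball.

Let $S_n=n^{-1}\sum_iz_i\psi(U_i)$. Integrating the Hessian from $0$ to $\tilde\theta_n$ gives $S_n=V_n\tilde\theta_n$ with $\|V_n-V\|\le\epsilon$. Hence

$$|\tilde\theta_n-V^{-1}S_n|\le C\epsilon|S_n|,$$

where $C$ depends only on $V$.

By (A2) and continuity, $E[\psi(U)]=0$. So $a_n^{-1}n^{1/2}S_n$ satisfies the large deviation principle with speed $a_n^2$ and Gaussian rate function (Dembo and Zeitouni, 1998, Theorem 3.7.1). Since $\epsilon$ is arbitrary and $a_n^2=o(n)$, (1.3) follows. The MDP follows from (1.3) by exponential equivalence (Theorem 4.2.13 in the same book). □

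We will use two consequences, valid for every $\alpha<1$:

$$a_n^{-2}\log p_n\to-\infty\ \Longrightarrow\ \text{all sequences of roots satisfy (1.3) and the MDP},\tag{3.1}$$

$$\text{all sequences of local minimizers satisfy the MDP}\ \Longrightarrow\ a_n^{-2}\log q_n\to-\infty.\tag{3.2}$$

The first is immediate from Lemma 3.2. For the second, the pairs formed by a sample and one of its local minimizers make up a Borel set. By the measurable selection theorem, there is a local minimizer $\hat\theta_n$ with $\Pr\{|\hat\theta_n|>1\}=q_n$. Now use that $a_n^{-1}n^{1/2}\to\infty$ and that the rate function tends to infinity at infinity.

Theorem 2.2 is proved before Theorem 2.1. It needs a description of $D_n$ far from the origin. For $0\le\alpha<1$, let $N(\theta)=E[|z'\theta|^\alpha]$. This function is homogeneous of degree $\alpha$, and it is continuous and positive on the unit sphere. Therefore, for $x\ne0$ and $b>0$,

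$$c|x|^\alpha\le w(x)\le C|x|^\alpha,\qquad\min\{N(\theta):x'\theta=b\}=b^\alpha/w(x).\tag{3.3}$$

In particular, $E[W]<\infty$ under the assumptions of Theorem 2.1.

**Lemma 3.3.** *Under the assumptions of Theorem 2.1, for each $\epsilon>0$ there is an $R\ge1$ such that:*

*(i) W.o.p., for all $|\theta|\ge R$,*

$$D_n(\theta)/N(\theta)\ge(1-\epsilon)n-\sum_{i=1}^n(W_i-E[W]).$$

*(ii) With probability tending to one, $|D_n(\theta)/N(\theta)-n|\le\epsilon n$ for all $|\theta|\ge R$.*

PROOF. For all real $t$ and $u$,

$$-\kappa|t|^\alpha|u|^{1-\alpha}\le t\psi(t-u)\le C|t|^\alpha(1+|u|^{1-\alpha}).\tag{3.4}$$

The left inequality holds because $t\psi(t-u)$ is negative only when $t$ lies between $0$ and $u$. For the right one, use $|\psi(s)|\le C|s|^{\alpha-1}$ if $|t|>2|u|$, and $|\psi|\le\kappa$ otherwise.

Let $0<\eta<1/2$. Choose $M$ such that

$$\Pr\{|U|>M\}\le\eta\quad\text{and}\quad E[(w(z)+W)I(|U|>M)]\le\eta.$$

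By (A1), there are constants $T,B>0$ such that

$$\big|t\psi(t-u)-|t|^\alpha\big|\le\eta|t|^\alpha+B\,I(|t|\le T)\quad\text{for }|u|\le M.\tag{3.5}$$

Put $v=\theta/|\theta|$. Then $|t_i|^\alpha/N(\theta)=|z_i'v|^\alpha/N(v)\le w(z_i)$. By Lemma 3.1 on the unit sphere, w.o.p.

$$\Big|\sum_{i:|U_i|\le M}\frac{|t_i|^\alpha}{N(\theta)}-n\Big|\le2\eta n\quad\text{for all }\theta\ne0.\tag{3.6}$$

Next, if $R$ is large enough, then w.o.p.

$$B\,\#\{i:|t_i|\le T\}\le\eta nN(\theta)\quad\text{for all }|\theta|\ge R.\tag{3.7}$$

For $\alpha>0$ this holds because $N(\theta)\to\infty$ as $|\theta|\to\infty$. For $\alpha=0$, bound the number of indices by $\sum_i(2-R|z_i'v|/T)_+$. By (A3), the mean of a summand decreases to zero as $R\to\infty$. The convergence is uniform in $v$ by Dini's theorem, and Lemma 3.1 gives (3.7).

By (3.5)–(3.7), w.o.p.

$$\Big|\sum_{i:|U_i|\le M}\frac{t_i\psi(t_i-U_i)}{N(\theta)}-n\Big|\le5\eta n\quad\text{for all }|\theta|\ge R.\tag{3.8}$$

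By (3.4), each remaining term of $D_n(\theta)/N(\theta)$ lies between $-W_i$ and $C(w(z_i)+W_i)$, with $C$ independent of $\eta$. The law of large numbers now gives (ii), if $\eta$ is small enough.

The variable $WI(|U|\le M)$ has an exponential moment, and its mean is at least $E[W]-\eta$. So, w.o.p., $\sum_iW_iI(|U_i|\le M)\ge n(E[W]-2\eta)$. Equivalently,

$$\sum_iW_iI(|U_i|>M)\le\sum_i(W_i-E[W])+2\eta n.$$

Together with (3.8), this gives (i) when $7\eta\le\epsilon$. □

PROOF OF THEOREM 2.2. On the event in Lemma 3.3(i), if $\sum_i(W_i-E[W])<(1-\epsilon)n$, there is no root with $|\theta|\ge R$. Lemma 3.2 then gives (2.4).

To prove (2.3), choose $0<\eta<1/3$ such that

$$\Lambda:=(1+2\eta)(1+3\eta)(1-3\eta)^{-1}<1+\epsilon.$$

Take $R$ from Lemma 3.3, applied with $\eta$. Let $\Gamma_n$ be the event that $\max_{i<n}W_i\le n$, that $\sum_{i<n}|z_i|\le2nE[|z|]$, and that

$$|D_{n-1}(\theta)-nN(\theta)|\le2\eta nN(\theta)\quad\text{for all }|\theta|\ge R.\tag{3.9}$$

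This event depends only on the first $n-1$ observations. By Lemma 3.3(ii) and $E[W]<\infty$, $\Pr(\Gamma_n)\to1$.

Suppose that $\alpha>0$. For a unit vector $v$ and $r\ge R$,

$$G_{n-1}(rv)-G_{n-1}(Rv)=\int_R^rs^{-1}D_{n-1}(sv)\,ds,$$

and $|G_{n-1}(Rv)-G_{n-1}(0)|\le\kappa R\sum_{i<n}|z_i|$. Hence there is a constant $R'\ge R$ such that, on $\Gamma_n$,

$$|\alpha(G_{n-1}(\theta)-G_{n-1}(0))-nN(\theta)|\le3\eta nN(\theta)\quad\text{for all }|\theta|\ge R'.\tag{3.10}$$

If $\alpha=0$, put $R'=R$.

We claim that, for large $n$, $G_n$ has a local minimizer outside the unit ball almost surely on the event

$$\Gamma_n\cap\{W_n>(1+\epsilon)n,\ |z_n|\le n^{2/3}\}.\tag{3.11}$$

Changing the sign of $(z_n,U_n)$ does not change $G_n$, so assume $U_n>0$. By (3.3), on the event (3.11) both $U_n^{1-\alpha}$ and $(U_n/|z_n|)^{1-\alpha}$ are at least $cn^{1/3}$. Choose $u^*>0$ with $\psi(u^*)=\kappa$, and put

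$$b=U_n-u^*,\qquad H=\{\theta:z_n'\theta\ge b\}.$$

Uniformly on (3.11), $b/U_n\to1$ and the distance from the origin to $H$ tends to infinity. In particular, $H\subset\{|\theta|>R'\}$ for large $n$.

Since $\rho(u)\to\infty$ as $|u|\to\infty$ and the regressors span $\mathbb R^d$ almost surely, $G_n$ attains its minimum over $H$ at some point $\theta^*$. Suppose that $z_n'\theta^*=b$. Then $s\theta^*\in H$ for $s\ge1$, so

$$0\le D_n(\theta^*)=D_{n-1}(\theta^*)-\kappa b\le(1+2\eta)nN(\theta^*)-\kappa b.$$

The last summand of $G_n$ is constant on the hyperplane $\{z_n'\theta=b\}$. Thus $\theta^*$ minimizes $G_{n-1}$ on this hyperplane. For $\alpha>0$, (3.10) and (3.3) give

$$(1-3\eta)N(\theta^*)\le(1+3\eta)b^\alpha/w(z_n).$$

This also holds for $\alpha=0$, where $N=w=1$. The last two displays yield

$$W_n(b/U_n)^{1-\alpha}=\kappa w(z_n)b^{1-\alpha}\le\Lambda n,$$

which contradicts $W_n>(1+\epsilon)n$ for large $n$. So $\theta^*$ is interior to $H$, and the claim holds.

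Any of the $n$ observations can play the role of the last one. The resulting $n$ events are disjoint, because on each of them only the distinguished observation has $W_i>n$. Therefore

$$q_n\ge n\Pr(\Gamma_n)\big(\Pr\{W>(1+\epsilon)n\}-\Pr\{|z|>n^{2/3}\}\big).$$

By (A3), $\Pr\{|z|>n^{2/3}\}\le C\exp(-cn^{4/3})$. This proves (2.3). □

To estimate the right side of (2.4) we use the classical truncation method for heavy–tailed sums (see Nagaev, 1969).

**Lemma 3.4.** *Let $\{W_i\}$ be i.i.d. copies of an integrable r.v. $W\ge0$. Let $0<b_n\nearrow\infty$ with $b_n/n\searrow0$, and let $K>0$. If $n\Pr\{W>n\}\le e^{-Kb_n}$ for all large $n$, then, for $0<x\le1$,*

$$\limsup_{n\to\infty}b_n^{-1}\log\Pr\Big\{\sum_{i=1}^n(W_i-E[W])\ge xn\Big\}\le-Kx.$$

PROOF. Let $0<k<K$ and $\lambda_n=kb_n/n$. We have

$$E[e^{\lambda_n\min(W,n)}]=1+\lambda_n\int_0^ne^{\lambda_nt}\Pr\{W>t\}\,dt.$$

Fix $L>0$. By dominated convergence, the integral over $[0,L/\lambda_n]$ tends to $E[W]$.

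For $L/\lambda_n\le t\le n$, put $m=\lfloor t\rfloor$. Then $b_m\ge mb_n/n$, so for large $n$

$$\Pr\{W>t\}\le m^{-1}e^{-Kb_m}\le2t^{-1}e^{-(K/k)\lambda_nt}.$$

The rest of the integral is thus at most $2\int_L^\infty s^{-1}e^{-(K/k-1)s}\,ds$, which tends to zero as $L\to\infty$. Hence

$$E[e^{\lambda_n\min(W,n)}]\le\exp(\lambda_n(E[W]+o(1))).$$

By Markov's inequality, the probability in the statement is at most

$$n\Pr\{W>n\}+\exp(-kb_n(x-o(1))).$$

Let $k\nearrow K$. □

PROOF OF THEOREM 2.1. Put $T=|z|^\alpha|U|^{1-\alpha}$. Condition (1.4) is unchanged if $T$ is multiplied by a positive constant. Indeed, for a positive integer $k$, $m=\lfloor n/k\rfloor$ and $n\ge k$,

$$n\Pr\{kT>n\}\le2km\Pr\{T>m\}\quad\text{and}\quad a_m^2\ge a_n^2/(2k).$$

By (3.3), we may therefore replace $T$ in (1.4) by any positive multiple of $W$.

Now (i) implies (ii), by (2.4) and Lemma 3.4 with $b_n=a_n^2$ and $K$ arbitrary. By (3.1), (ii) implies (iii), and clearly (iii) implies (iv). Finally, (iv) implies (i), by (3.2) and (2.3).

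If (2.2) holds, then (2.4) and the Cramér–Chernoff bound give $p_n\le e^{-cn}$ for large $n$. This bound implies (ii) at every scale.

If (2.2) fails, there are integers $n_k\nearrow\infty$ and numbers $\delta_k\searrow0$ such that $\Pr\{T>n_k\}\ge e^{-\delta_kn_k}$. Then

$$a_n^2=n^{1/2}+\sup_k\delta_k\min(n,n_k)$$

defines a scale, and (1.4) fails along $\{n_k\}$. □

PROOF OF COROLLARY 2.1. For i.i.d. nonnegative r.v.'s whose tail is regularly varying with index less than $-1$, and for each $x>0$,

$$\Pr\Big\{\sum_{i=1}^n(W_i-E[W])>xn\Big\}\sim n\Pr\{W>xn\}$$

(see Ng, Tang, Yan and Yang, 2004, and the references there). Part (i) follows from this, (2.1) and Theorem 2.2, on letting $\epsilon\to0$. Part (ii) follows in the same way from Lemma 3.4, applied with $b_n=n^\gamma$ and any constant smaller than $K$. □

PROOF OF THEOREM 2.3. By a linear change of parameter, we may assume that $z$ is standard normal. This changes the ball in the definition of $q_n$, which is harmless because the minimizers constructed below tend to infinity.

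*Lower bounds.* Let $\varphi=\rho(\infty)-\rho$. By (A1),

$$0\le\varphi(u)\le C(1+|u|)^{-\beta}.\tag{3.12}$$

In this part $\beta$ enters only through (3.12). If $\beta\ge1$, we replace it by a number in $(1/d,1)$. So we assume $\beta<1$.

Take $u_0\ne0$ in the support of $U$, and put $\delta=|u_0|/4$. Let $e_1,\dots,e_d$ be the standard basis, and set

$$f_k=e_k\ \text{ for }k<d,\qquad f_d=-(e_1+\dots+e_{d-1}).$$

The matrix with rows $f_k'$ has last column zero, and all the cofactors of that column equal one. Choose $\delta_0>0$ so small that, if each row is moved by at most $\delta_0$, these cofactors stay in $[1/2,2]$ and the first $d-1$ rows have smallest singular value at least $1/2$.

For $J=\{j_1<\dots<j_d\}\subset\{1,\dots,n\}$, let $Z_J$ be the matrix with rows $z_{j_k}'$. For small $\eta>0$, define

$$A_J=\{|z_{j_k}-f_k|\le\delta_0\text{ and }|U_{j_k}-u_0|\le\delta\text{ for all }k,\quad0<|\det Z_J|\le\eta\}.$$

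In this neighborhood, the determinant is an affine function of the last entry of any given row, with slope in $[1/2,2]$. It vanishes at the center of the neighborhood. Consequently

$$c\eta\le\Pr(A_J)\le C\eta,\qquad\Pr(A_J\cap A_{J'})\le C\eta^2\quad\text{for }J\ne J'.\tag{3.13}$$

For the last bound, integrate first over the last entry of a row whose index is in $J'\setminus J$.

On $A_J$, consider the compact parallelepiped

$$Q_J=\{\theta:|U_j-z_j'\theta|\le\delta\text{ for all }j\in J\}.$$

Its center $\theta_J$ fits the observations in $J$ exactly. For $\theta\in Q_J$ and $j\in J$, the number $z_j'\theta$ is within $|u_0|/2$ of $u_0$. By Cramer's rule and the positivity of the cofactors, the last coordinate of $\theta$ has modulus at least $c/\eta$. The projection of $\theta$ on the span of the first $d-1$ rows has norm at most $C$. Let $v$ be a unit vector orthogonal to these rows. Then, for small $\eta$, each $\theta\in Q_J$ has the form

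$$\theta=sv+y,\qquad|s|\ge c/\eta,\quad|y|\le C.$$

For $i\notin J$, put $T_i=1+|U_i|+C|z_i|$. For $\theta\in Q_J$ we have $T_i(1+|U_i-z_i'\theta|)\ge c|z_i'v|/\eta$. By (3.12),

$$\sup_{\theta\in Q_J}\varphi(U_i-z_i'\theta)\le C\eta^\beta T_i^\beta|z_i'v|^{-\beta}.$$

Given the observations in $J$, the right side has expectation at most $C\eta^\beta$, because $\beta<1$.

Call $J$ *good* if $A_J$ occurs and

$$\sup_{\theta\in Q_J}\sum_{i\notin J}\varphi(U_i-z_i'\theta)<\rho(\delta).$$

By Markov's inequality, $\Pr\{J\text{ is good}\}\ge(1-Cn\eta^\beta)\Pr(A_J)$. If $J$ is good and $\theta$ is on the boundary of $Q_J$, then one residual in $J$ has modulus $\delta$. So

$$G_n(\theta)>(n-d)\rho(\infty)\ge G_n(\theta_J).$$

Thus $G_n$ has a local minimizer in the interior of $Q_J$, of norm at least $c/\eta$.

Let $X$ be the number of events $A_J$ that occur, and let $X^*\le X$ be the number of good sets. Put $\mu=E[X]$. Disjoint sets give independent events, and there are at most $Cn^{2d-1}$ overlapping pairs. By (3.13),

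$$\mu\ge cn^d\eta\quad\text{and}\quad E[X^2]\le\mu+(1+C/n)\mu^2.$$

Take $\eta=\epsilon n^{-1/\beta}$, with $\epsilon>0$ small. By the Cauchy–Schwarz inequality, for large $n$,

$$q_n\ge\Pr\{X^*>0\}\ge\frac{(E[X^*])^2}{E[X^2]}\ge\frac{(1-C\epsilon^\beta)^2}{1+Cn^{-1}+C\epsilon^{-1}n^{1/\beta-d}}.$$

If $\beta>1/d$, let $n\to\infty$ and then $\epsilon\to0$. With (2.1), this proves (i). Keeping $\epsilon$ fixed proves (ii) and the lower bounds in (iii).

*Upper bounds.* Now $\beta<1/d\le1/2$. We first treat very distant roots.

A root is a weighted least squares solution with positive weights $\omega_i=\psi(r_i)/r_i$, where $r_i$ is its $i$–th residual; take $\omega_i=1$ if $r_i=0$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the exact fits $\theta_J$, with coefficients proportional to $(\det Z_J)^2\prod_{j\in J}\omega_j$. This identity goes back to Jacobi; see Ben-Tal and Teboulle (1990).

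The $k$–th column of $Z_J^{-1}$ has norm $1/\Delta_k$, where $\Delta_k$ is the distance from the $k$–th row to the span of the other rows. The variable $\Delta_k$ is distributed as the modulus of a standard normal and is independent of the errors. Since $|\theta_J|\le\sum_k|U_{j_k}|/\Delta_k$, we get $\Pr\{|\theta_J|\ge r\}\le C/r$. Hence, for every $r>0$,

$$\Pr\{\text{some root has }|\theta|\ge r\}\le Cn^d/r.\tag{3.14}$$

We turn to intermediate distances. Choose $M$ with $\Pr\{|U|\le M\}>0$. Apply Lemma 3.1 to $I(|U|\le M)h(z'v)$, where $h$ is continuous, $0\le h\le I_{[1,2]}$ and $h\not\equiv0$. It shows that, w.o.p., for every unit vector $v$ at least $cn$ indices satisfy $|U_i|\le M$ and $1\le z_i'v\le2$.

If $\theta=|\theta|v$ and $|\theta|\ge R$, with $R\ge2$ large, each of these indices contributes at least $c|\theta|^{-\beta}$ to $D_n(\theta)$. Any other index contributes at least $-\kappa|U_i|I(|z_i'\theta|<|U_i|)$.

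For $r\ge R$, take an $r^{-1}$–net of the unit sphere with at most $Cr^{d-1}$ points. On the event above, a root with $r\le|\theta|\le2r$ forces, for some $v$ in the net,

$$\sum_{i=1}^n\xi_i\ge x_r:=c_0nr^{-\beta},\qquad\xi_i=|U_i|\,I(r|z_i'v|\le|U_i|+|z_i|),\tag{3.15}$$

where $c_0>0$ is a constant.

Let $z_i^\perp$ be the component of $z_i$ orthogonal to $v$. The event in the indicator implies $|z_i'v|\le2(|U_i|+|z_i^\perp|)/r$, and $z_i'v$ is independent of $(U_i,z_i^\perp)$. Therefore

$$\Pr\{\xi_i\ne0\}\le C/r,\qquad E[\xi_i^k]\le C_k/r\quad\text{for each }k\ge1.$$

Increasing $R$ if necessary, we have $nE[\xi_1]\le x_r/2$. By Rosenthal's inequality, for $k\ge2$,

$$E\Big[\Big|\sum_i(\xi_i-E[\xi_i])\Big|^k\Big]\le C_k(1+n/r)^{k/2}.$$

So, for a fixed $v$, (3.15) has probability at most

$$C_k\big(n^{-1}r^\beta+n^{-1/2}r^{\beta-1/2}\big)^k.$$

Let $0<\epsilon<1/2$. For $R\le r\le n^{(1-\epsilon)/\beta}$, this is at most $C_kn^{-k\epsilon}$. The total number of net points, over the values $r=2^jR$ in this range, is bounded by a fixed power of $n$. Since $k$ is arbitrary,

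$$\Pr\{\text{some root has }R\le|\theta|\le n^{(1-\epsilon)/\beta}\}=O(n^{-L})\quad\text{for every }L>0.\tag{3.16}$$

Lemma 3.2, (3.14) and (3.16) give $p_n=O(n^{d-(1-\epsilon)/\beta})$ for each such $\epsilon$. Hence $p_n=n^{d-1/\beta+o(1)}$.

Suppose now that $U$ is bounded. Since $1/\beta>2$, (3.16) covers $R\le|\theta|\le n^2$. Fix an integer $k\ge2d+2/\beta$, and choose $\epsilon_1>0$ with $c_0\epsilon_1^{-\beta}\ge k\|U\|_\infty$. For $n^2\le r\le\epsilon_1n^{1/\beta}$, (3.15) requires at least $k$ nonzero terms. Its probability is thus at most

$$(Cn/r)^k\le C^kr^{-k/2}.$$

Summing over the nets and over $r=2^jn^2$ gives $O(n^{-2/\beta})$. Applying (3.14) with $r=\epsilon_1n^{1/\beta}$, we obtain $p_n\le Cn^{d-1/\beta}$. This completes (iii).

The final assertion of the theorem follows from (i)–(iii), (3.1) and (3.2). □
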